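# Maximal Symmetry of Rotary Attention: A Short Proof by Zero Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside a negligible set of parameters, two multihead attention layers with rotary positional encoding compute the same function only if they differ by an explicit group of reparameterizations. The original proof of this maximality theorem combines exponential polynomials, Hall's marriage theorem, and Möbius inversion on the partition lattice. We give a proof of about one page that needs none of them. Appending $N$ zero tokens to a sequence adds $N$ to the softmax denominator of every head and leaves its numerator unchanged, so a single substitution for $N$ isolates any chosen head. Two relative positions then determine the query and key matrices up to symmetry. The argument proves the full theorem, together with the independence of heads for general relative encodings, and removes a nonvanishing assumption from both. A separate short argument shows that any one sequence length $L\ge 3$ suffices, while lengths one and two do not.

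## 1 Introduction

Different weights of a neural network can compute the same function. Methods that exploit this redundancy, such as teleportation, move along the orbits of a symmetry group, so one wants to know whether the group accounts for all of the redundancy. For multihead attention with Rotary Positional Encoding (RoPE) (Su et al., 2024), Theorem 3.2 of Anonymous (n.d.), which we call the *source paper*, says that generically it does. We give a simpler proof of that theorem.

**Functional Equivalence of Vanilla Attention.** Without positional encoding, the question was settled by Tran et al. (2025), who separate the heads using inputs $(x,y,\dots,y)$ of varying length. Kim & Kim (2026) use repeated tokens to recover the heads from queries: the output is a rational function of the number of repetitions, with one pole per head. They also show that inputs of length three determine the heads. The idea of treating the length as a variable comes from these works. It does not transfer directly to RoPE, because copies of a token at different positions receive different scores.

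**Attention with Rotary Encoding.** The source paper instead expands the layer as an exponential polynomial indexed by tuples of positions. It solves the resulting linear relations using partitions of the heads, systems of distinct representatives, and Möbius inversion. The same theorem appears in Tran et al. (2026), again proved through exponential polynomials. Konda (2026) treats the harder problem of entire rotary decoders with normalized tokens. He shows that the softmax denominator of a head seeing three positions is a prime element in a ring of exponentials, and isolates the head by a residue. His assumptions already distinguish heads by two relative positions, as our Lemma A.1 does. The description of the matrices commuting with the rotary matrix is standard; see, for example, Yao et al. (2026).

**Contributions.** Our observation is that the repeated-token method survives RoPE if the repeated token is zero, since a zero token has score zero at every position and in every head. The paper has the following parts:

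1. In Section 2, we define rotary attention and its symmetry group.
2. In Section 3, we state the maximality theorem and the independence theorem behind it, and compare our argument with earlier ones.
3. In Section 4, we strengthen the maximality theorem to a single sequence length and show that the threshold of three tokens is sharp.

Appendix A contains the complete proof of the results of Section 3. Appendix B proves the strengthening and is not needed for the main theorem.

## 2 Rotary Attention and Its Symmetry Group

### 2.1 Parameter Space and Score Families

**Parameter space.** Let $d\ge d_h$ be positive integers with $d_h$ even. Tokens are row vectors in $\mathbb R^d$. An input $\mathbf x\in\mathcal S:=\bigsqcup_{L\ge1}\mathbb R^{L\times d}$ has rows $x_1,\dots,x_L$. A layer with $h$ heads has parameters

$$\theta=(W_i^Q,W_i^K,W_i^V,W_i^O)_{i=1}^h\in\Theta_h:=(\mathbb R^{d\times d_h})^{4h}.$$

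**Rotary encoding.** Put

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad R=\operatorname{diag}\big(\cos\varphi_p\,I_2+\sin\varphi_p\,J\big)_{p=1}^{d_h/2},$$

where the angles $\varphi_p\in(0,\pi)$ are pairwise distinct. This includes the choice $\varphi_p=10000^{-2(p-1)/d}$ of the source paper. With the softmax taken along rows, the layer computes

$$\mathrm{MHA}_{\mathrm{RoPE}}(\mathbf x;\theta)=\sum_{i=1}^h\operatorname{softmax}\Big[x_mW_i^QR^{m-n}(W_i^K)^\top x_n^\top\Big]_{m,n=1}^L\,\mathbf x\,W_i^V(W_i^O)^\top .$$

**Score families.** A *score family* is a sequence $A=(A^{(n)})_{n\in\mathbb Z}$ of real $d\times d$ matrices with $A^{(0)}$ symmetric. It defines the map

$$\mathrm{Att}(\mathbf x;A):=\operatorname{softmax}\big[x_mA^{(m-n)}x_n^\top\big]_{m,n=1}^L\,\mathbf x .$$

Write $\operatorname{sym}M=(M+M^\top)/2$. To head $i$ of $\theta$ we attach

$$A_i^{(0)}=\operatorname{sym}\big(W_i^Q(W_i^K)^\top\big),\qquad A_i^{(n)}=W_i^QR^n(W_i^K)^\top\ \ (n\ne0),\qquad B_i=W_i^V(W_i^O)^\top .$$

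Since $xMx^\top=x(\operatorname{sym}M)x^\top$, we have

$$\mathrm{MHA}_{\mathrm{RoPE}}(\mathbf x;\theta)=\sum_{i=1}^h\mathrm{Att}(\mathbf x;A_i)\,B_i. \tag{1}$$

### 2.2 Symmetry Group and Maximality

**Symmetry group.** Let $\mathrm H(d_h)$ be the group of block-diagonal matrices with blocks $a_pI_2+b_pJ$, where $(a_p,b_p)\in\mathbb R^2\setminus\{(0,0)\}$. It is abelian, closed under transposition, and contains $R$. The group $G_{\mathrm{RoPE}}$ consists of the transformations

$$g\theta=\big(W^Q_{\sigma(i)}U_i^\top,\ W^K_{\sigma(i)}U_i^{-1},\ W^V_{\sigma(i)}V_i^\top,\ W^O_{\sigma(i)}V_i^{-1}\big)_{i=1}^h,$$

with $\sigma\in S_h$, $U_i\in\mathrm H(d_h)$ and $V_i\in\mathrm{GL}(d_h)$. As $U_i^\top$ commutes with $R$, such a transformation only permutes the pairs $(A_i,B_i)$. By Equation (1), it preserves the function.

**Definition 2.1 (Maximality).** The group $G_{\mathrm{RoPE}}$ is *maximal* if there is a proper real algebraic variety in $\Theta_h$ such that any two parameters outside it that compute the same function lie in the same orbit.

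## 3 Maximality via Zero Padding

**Theorem 3.1 (Maximality of $G_{\mathrm{RoPE}}$).** *Let $\theta\in\Theta_h$ and $\bar\theta\in\Theta_{\bar h}$. Suppose that*

1. *the score families $A_1,\dots,A_h$ of $\theta$ are pairwise distinct, and so are the score families $\bar A_1,\dots,\bar A_{\bar h}$ of $\bar\theta$;*
2. *every weight matrix in $\theta$ and $\bar\theta$ has rank $d_h$.*

*If $\mathrm{MHA}_{\mathrm{RoPE}}(\cdot\,;\theta)=\mathrm{MHA}_{\mathrm{RoPE}}(\cdot\,;\bar\theta)$ on $\mathcal S$, then $h=\bar h$ and $\bar\theta=g\theta$ for some $g\in G_{\mathrm{RoPE}}$.*

The main difficulty is to rule out cancellation between different heads. This part holds for arbitrary score families.

**Theorem 3.2 (Independence of heads).** *Let $A_1,\dots,A_h$ be pairwise distinct score families, and let $B_1,\dots,B_h\in\mathbb R^{d\times d}$. If $\sum_i\mathrm{Att}(\mathbf x;A_i)B_i=0$ for all $\mathbf x\in\mathcal S$, then $B_1=\dots=B_h=0$.*

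Both theorems are proved in Appendix A. In outline, padding with $N$ zeros turns an output row into $\sum_i u_iB_i/(N+Z_i)$, where the numerators $u_i$ and the softmax denominators $Z_i$ do not depend on $N$. Distinct heads have distinct functions $Z_i$, so clearing denominators and setting $N=-Z_i$ isolates head $i$. This proves Theorem 3.2, which matches the heads of $\theta$ with those of $\bar\theta$. Comparing $A^{(1)}$ and $A^{(2)}$ within each matched pair then produces an element of $\mathrm H(d_h)$.

**Remark 3.3 (The exceptional set).** Both assumptions of Theorem 3.1 hold wherever the polynomial

$$\prod_{W\text{ in }\theta}\det(W^\top W)\ \prod_{i<j}\big\|A_i^{(1)}-A_j^{(1)}\big\|_F^2$$

is nonzero. It is nonzero, for instance, when $W_i^Q=iE$ and all other weights equal a fixed matrix $E$ of rank $d_h$. Thus $G_{\mathrm{RoPE}}$ is maximal in the sense of Definition 2.1.

**Remark 3.4 (Comparison with earlier proofs).** Theorem 3.1 contains Theorems 3.2 and B.11 of the source paper, and our Theorem 3.2 contains its Theorem B.1. Those statements also assume that every $A_i^{(n)}$ is nonzero, which we do not need. The two arguments correspond as follows.

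| Task | Source paper | This paper |
|---|---|---|
| Obtain relations among the $B_i$ | Expansion over $L^h$ tuples; independence of exponentials over rational functions | Append zero tokens |
| Isolate one $B_i$ | Partition refinement; Hall's theorem; Möbius inversion; induction on heads | Set $N=-Z_i$ |
| Recover $W^Q$ and $W^K$ | Separate frequencies using all offsets, then factor in each plane | Compare offsets $1$ and $2$ |

Unlike the method of Konda (2026), ours requires no primality statement. It is enough that the denominators are different functions.

## 4 Maximality at a Single Sequence Length

Padding uses inputs of several lengths, whereas many models operate at one length. The conclusion holds in that setting too.

**Theorem 4.1 (One length suffices).** *Let $\theta$ and $\bar\theta$ satisfy assumptions 1 and 2 of Theorem 3.1, and fix $L\ge3$. If the last rows of the two outputs agree for every $\mathbf x\in\mathbb R^{L\times d}$, then $h=\bar h$ and $\bar\theta=g\theta$ for some $g\in G_{\mathrm{RoPE}}$.*

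The proof is in Appendix B. Because only the last row is used, the theorem also applies under a causal mask. The role of three positions was observed, in their respective settings, by Kim & Kim (2026) and Konda (2026).

**Remark 4.2 (Two tokens do not suffice).** Fix $E$ of rank $d_h$. For $\lambda>0$, let $\theta_\lambda$ have the two heads $(\lambda E,E,E,E)$ and $(-\lambda E,E,E,E)$. Assumptions 1 and 2 hold. Since

$$\operatorname{softmax}(a,b)+\operatorname{softmax}(-a,-b)=(1,1),$$

each output row is $(x_1+x_2)EE^\top$ when $L=2$. When $L=1$ the output is $2x_1EE^\top$. Neither depends on $\lambda$. However, the set $\{A_1^{(1)},A_2^{(1)}\}=\{\pm\lambda ERE^\top\}$ is constant on orbits, so different values of $\lambda$ give different orbits.

## 5 Conclusion

Zero padding reduces the maximality of $G_{\mathrm{RoPE}}$ to a polynomial identity in one variable and a short matrix computation. It gives the theorem of the source paper, and its generalized version, under weaker assumptions. The argument concerns one layer and needs a token whose scores and value vanish. It therefore does not directly cover key biases, inputs restricted to a sphere, or deep networks. Whether those settings admit equally short proofs is a natural next question.

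## References

Anonymous. Accelerating Transformer training: Architectural symmetry, positional encoding, and teleportation. Manuscript under double-blind review, n.d.

Charles Fefferman and Scott Markel. Recovering a feed-forward net from its output. *Advances in Neural Information Processing Systems*, 6, 1993.

Sunyeop Kim and Insung Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.

Pranav Venkata Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

Steven G. Krantz and Harold R. Parks. *A Primer of Real Analytic Functions*. Birkhäuser, second edition, 2002.

Evan Miller. Attention is off by one. Blog post, 2023.

Robert Piziak and Patrick L. Odell. Full rank factorization of matrices. *Mathematics Magazine*, 72(3):193–201, 1999.

Jianlin Su, Murtadha Ahmed, Yu Lu, Shengfeng Pan, Wen Bo, and Yunfeng Liu. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568:127063, 2024.

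Viet-Hoang Tran, Thieu N. Vo, An Nguyen The, Tho Tran Huu, Minh-Khoi Nguyen-Nhat, Thanh Tran, Duy-Tung Pham, and Tan M. Nguyen. Equivariant neural functional networks for transformers. In *ICLR*, 2025. arXiv:2410.04209.

Viet-Hoang Tran, Vinh Khanh Bui, Van-Hoan Trinh, Tan Lai Ngoc, and Tan M. Nguyen. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. In *ICML*, 2026. arXiv:2606.17830.

Louie Hong Yao, Yuhao Li, and Shengchao Liu. The linear representation hypothesis needs a group action. arXiv:2609.27158, 2026.

## A Proofs of the Independence and Maximality Theorems

Beyond elementary algebra, we use only the identity theorem (Krantz & Parks, 2002), in the following form.

> **Identity theorem.** A real-analytic function on $\mathbb R^q$ that is not identically zero is nonzero on a dense open set. Hence finitely many such functions are simultaneously nonzero on a dense open set.

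### A.1 Proof of Theorem 3.2

*Proof.* Choose $k\ge1$ so large that any two of the families differ at some offset $n$ with $|n|<k$. For $\mathbf x\in\mathbb R^{(2k-1)\times d}$, put

$$Z_i(\mathbf x)=\sum_{n=1}^{2k-1}\exp\big(x_kA_i^{(k-n)}x_n^\top\big),\qquad u_i(\mathbf x)=\sum_{n=1}^{2k-1}\exp\big(x_kA_i^{(k-n)}x_n^\top\big)\,x_n .$$

Row $k$ of $\mathrm{Att}(\mathbf x;A_i)$ is then $u_i(\mathbf x)/Z_i(\mathbf x)$.

**Step 1 (The denominators are distinct).** The quadratic part of the Taylor series of $Z_i$ at $0$ is $\sum_n x_kA_i^{(k-n)}x_n^\top$. Different summands involve different monomials, and $A_i^{(0)}$ is symmetric, so this polynomial determines $A_i^{(n)}$ for all $|n|<k$. Hence $Z_1,\dots,Z_h$ are pairwise distinct analytic functions.

**Step 2 (Padding).** Append $N$ zero tokens to $\mathbf x$. In row $k$ of every head, each new token adds $e^0=1$ to the denominator and $0$ to the numerator. The hypothesis therefore gives

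$$\sum_{i=1}^h\frac{u_i(\mathbf x)B_i}{N+Z_i(\mathbf x)}=0\qquad\text{for } N=0,1,2,\dots$$

For fixed $\mathbf x$, the vector-valued polynomial $\sum_i u_i(\mathbf x)B_i\prod_{j\ne i}(t+Z_j(\mathbf x))$ thus vanishes at infinitely many $t$, and so at all $t$. Taking $t=-Z_i(\mathbf x)$ leaves one term:

$$u_i(\mathbf x)B_i\,\prod_{j\ne i}\big(Z_j(\mathbf x)-Z_i(\mathbf x)\big)=0. \tag{2}$$

**Step 3 (Conclusion).** By Step 1 and the identity theorem, the product over $j\ne i$ in Equation (2) is nonzero on a dense set. By continuity, $u_i(\mathbf x)B_i=0$ for every $\mathbf x$. When all tokens equal $x$, we have $u_i(\mathbf x)=Z_i(\mathbf x)\,x$ with $Z_i(\mathbf x)>0$. Hence $xB_i=0$ for all $x\in\mathbb R^d$, that is, $B_i=0$. ∎

That a zero key and value add one to the softmax denominator is familiar from architecture design; compare Miller (2023).

### A.2 Proof of Theorem 3.1

*Proof.* By Equation (1),

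$$\sum_{i=1}^{h}\mathrm{Att}(\mathbf x;A_i)B_i-\sum_{i=1}^{\bar h}\mathrm{Att}(\mathbf x;\bar A_i)\bar B_i=0. \tag{3}$$

Collect the terms with equal score families. By Theorem 3.2, each collected coefficient is zero. Every family occurs at most once in each sum, by assumption 1, and all $B_i$ and $\bar B_i$ are nonzero, by assumption 2. So every family that occurs does so exactly once in each sum, with equal coefficients. Thus $h=\bar h$, and there is $\sigma\in S_h$ with

$$\bar A_i=A_{\sigma(i)},\qquad \bar B_i=B_{\sigma(i)}\qquad\text{for all } i.$$

Lemma A.1(ii) below, applied to the first equality at offsets $1$ and $2$, gives $U_i\in\mathrm H(d_h)$ with $\bar W_i^Q=W^Q_{\sigma(i)}U_i^\top$ and $\bar W_i^K=W^K_{\sigma(i)}U_i^{-1}$. Lemma A.1(i), applied to the second, gives $V_i\in\mathrm{GL}(d_h)$ with $\bar W_i^V=W^V_{\sigma(i)}V_i^\top$ and $\bar W_i^O=W^O_{\sigma(i)}V_i^{-1}$. Hence $\bar\theta=g\theta$. ∎

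### A.3 A Factorization Lemma

Part (i) is the usual uniqueness of rank factorizations (Piziak & Odell, 1999). We include its proof.

**Lemma A.1.** *Let $X,Y,\bar X,\bar Y\in\mathbb R^{d\times d_h}$ have rank $d_h$.*

*(i) If $XY^\top=\bar X\bar Y^\top$, then $\bar X=XU^\top$ and $\bar Y=YU^{-1}$ for some $U\in\mathrm{GL}(d_h)$.*

*(ii) If $XR^nY^\top=\bar XR^n\bar Y^\top$ for $n=1,2$, then $\bar X=XU^\top$ and $\bar Y=YU^{-1}$ for some $U\in\mathrm H(d_h)$.*

*Proof.* (i) Both $X$ and $\bar X$ have the same column space as the common product, so $\bar X=XM$ with $M$ invertible. Cancelling $X$ gives $Y^\top=M\bar Y^\top$. Take $U=M^\top$.

(ii) In the same way, the case $n=1$ gives $\bar X=XM$ with $M$ invertible. Cancelling $X$ yields

$$RY^\top=MR\bar Y^\top,\qquad R^2Y^\top=MR^2\bar Y^\top .$$

Multiply the first equation on the left by $R$ and subtract the second, to get $(RM-MR)R\bar Y^\top=0$. Since $R\bar Y^\top$ has full row rank, $RM=MR$. The first equation now reads $Y^\top=M\bar Y^\top$, so $U=M^\top$ satisfies both required identities.

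It remains to see that $M\in\mathrm H(d_h)$. It commutes with $R+R^{-1}=\operatorname{diag}(2\cos\varphi_p\,I_2)_p$. These cosines are distinct, so $M$ is block diagonal. As $\sin\varphi_p\neq0$, each block commutes with $J$ and therefore has the form $a_pI_2+b_pJ$. No block is zero, because $M$ is invertible. Thus $M$ and $U=M^\top$ lie in $\mathrm H(d_h)$. ∎

## B Proof of the Single-Length Theorem

At a fixed length we scale one token instead of padding, and isolate a head at a complex pole. Reading units off their poles is a classical device for sigmoidal networks (Fefferman & Markel, 1993).

*Proof of Theorem 4.1.* Collect equal families in the last row of Equation (3). If every collected coefficient is zero, the argument of Appendix A.2 finishes the proof. Otherwise, discard the zero coefficients and relabel, so that the last row of

$$\sum_{j=1}^r\mathrm{Att}(\mathbf x;A_j)\,C_j$$

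vanishes on $\mathbb R^{L\times d}$, with $r\ge1$, all $C_j\ne0$, and the $A_j$ pairwise distinct. Each $A_j$ comes from a rotary head of full rank, so $A_j^{(1)}\ne0$. The pairs $(A_j^{(1)},A_j^{(2)})$ are also distinct: by Lemma A.1(ii), heads with equal pairs are related by an element of $\mathrm H(d_h)$ and so have equal families.

**Step 1 (Choice of three tokens).** For $x,y,z\in\mathbb R^d$, set

$$\alpha_j=xA_j^{(1)}y^\top,\qquad c_j=L-3+\exp\big(xA_j^{(0)}x^\top\big)+\exp\big(xA_j^{(2)}z^\top\big).$$

The function $\alpha_j$ determines $A_j^{(1)}$, and the gradient of $c_j$ in $z$ at $z=0$ determines $A_j^{(2)}$. Hence none of the analytic functions

$$\alpha_j,\qquad \|yC_j\|^2,\qquad (\alpha_j-\alpha_l)^2+(c_j-c_l)^2\quad(j\ne l)$$

is identically zero. At the origin, $c_j=L-1\ge2$. By the identity theorem, we can fix $(x,y,z)$ near the origin so that all these functions are nonzero and every $c_j>1$. Relabel so that $|\alpha_1|$ is the largest of the $|\alpha_j|$.

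**Step 2 (An identity in one variable).** Evaluate the last row at the length-$L$ input $(0,\dots,0,z,sy,x)$, with $s\in\mathbb R$. Term $j$ equals

$$\frac{w_j+se^{\alpha_js}\,yC_j}{c_j+e^{\alpha_js}},\qquad\text{where } w_j=\Big(e^{xA_j^{(0)}x^\top}x+e^{xA_j^{(2)}z^\top}z\Big)C_j\in\mathbb R^d .$$

Clearing denominators gives

$$\sum_{j=1}^r\big(w_j+se^{\alpha_js}\,yC_j\big)\prod_{l\ne j}\big(c_l+e^{\alpha_ls}\big)=0. \tag{4}$$

The left side is entire in $s$ and vanishes on $\mathbb R$, so it vanishes on $\mathbb C$.

**Step 3 (Isolating one head).** Put $s_0=(\log c_1+\pi\mathrm i)/\alpha_1$, so that $e^{\alpha_1s_0}=-c_1$. For $l\ne1$, let $\rho=\alpha_l/\alpha_1\in[-1,1]$. Then $e^{\alpha_ls_0}=c_1^{\rho}e^{\pi\mathrm i\rho}$, which can equal $-c_l$ only if $\rho=\pm1$ and $c_l=c_1^\rho$. The case $\rho=1$ contradicts $(\alpha_l,c_l)\ne(\alpha_1,c_1)$. The case $\rho=-1$ contradicts $c_1,c_l>1$.

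So only the first denominator vanishes at $s_0$, and Equation (4) reduces to $w_1-s_0c_1\,yC_1=0$. Taking imaginary parts gives $yC_1=0$, contrary to Step 1. ∎
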